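\documentclass[onecolumn,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\err}{\mathrm{err}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}

\begin{document}

\title{A Short Proof of the Mean-Field Approximation\\ for Hybrid Cache Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ju, Li, Xu, Chen and Lui model a hybrid page cache under independent requests by a Markov chain, and approximate its hit probabilities by ordinary differential equations (ODEs). Their convergence theorem says that the error over a finite horizon vanishes when the largest request probability $a$ and the largest reciprocal list capacity $b$ tend to zero.

This paper gives a short proof for both the flat and the layered architecture. When the chain and the ODEs start from the same state, we bound the expected maximal error over $T$ requests by $4a\sqrt{T}e^{(4a+2b)T}$. The proof uses the product rule, Doob's inequality and Gronwall's inequality, once each. It needs no infinite system of moments and no derivatives of the ODE flow. A short supplement shows that, for a fixed number of lists, the assumption $b\to0$ can be dropped even over horizons of order $1/a$.
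\end{abstract}

\section{Introduction}\label{sec:intro}

A page cache may combine DRAM with slower but cheaper non-volatile memory (NVM). To compare designs of such a cache, Ju et al.\ \cite{ju} extended the list-based model of Gast and Van Houdt \cite{gvh} to two devices. The resulting Markov chain is very large, so they compute with a mean-field system of ODEs. The result that links the two descriptions is their convergence theorem \cite[Theorem 3]{ju}, which is the subject of this paper.

Two obstacles prevent a direct use of the textbook argument for such limits. First, the indicator $X_{k,i}$ that page $k$ is in list $i$ takes only the values $0$ and $1$, so it does not follow the ODEs. Only aggregates do, such as the hit probability $\sum_kp_kX_{k,i}$, where $p_k$ is the request probability of page $k$. Second, the hit probabilities obey no closed equation. Their drift involves $\sum_kp_k^2X_{k,i}$, whose drift involves $\sum_kp_k^3X_{k,i}$, and so on. Earlier arguments either treat this whole sequence as an infinite-dimensional process \cite{gvh}, or estimate second derivatives of the ODE flow \cite{ag}. The argument in \cite{ju} passes over the second obstacle (see \S\ref{sec:related}).

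We give the pages arbitrary fixed weights $w_k\in[0,a]$, where $a=\max_kp_k$, and study one number: \emph{the largest expected error of $\sum_kw_kX_{k,i}$ over all choices of weights}. Multiplication by $p_k/a$ preserves the range of the weights, so this number satisfies a closed inequality. The weights are chosen outside the expectation, so the noise has to be estimated for only one weight vector at a time.

Our contributions are the following. Here $b$ is the largest reciprocal capacity of a cache list, and requests are independent and identically distributed.
\begin{itemize}
\item We prove the convergence theorem of \cite{ju} for both architectures at once. We cover the printed statement, which has a fixed horizon and equal initial hit probabilities. We also cover the stronger estimate claimed in its proof, which has equal initial states, a horizon of order $1/(a+b)$ and an error $O(\sqrt{a+b})$. Our error is $O(\sqrt a)$, with constants that do not depend on the number of lists.
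\item For equal initial states and a fixed number of lists, we obtain an error $O(\sqrt a)$ over horizons of order $1/a$, with no condition on the capacities.
\item For completeness, we derive the other two theorems of \cite{ju}, on the steady state and the fixed point, by short classical arguments. They need positive request and routing probabilities, and are not used in the convergence proof.
\end{itemize}

We describe the cache in \S\ref{sec:design} and the Markov chain in \S\ref{sec:model}. The mean-field results are stated in \S\ref{sec:mf}. We compare with earlier proofs in \S\ref{sec:related} and conclude in \S\ref{sec:concl}. The Appendix contains the proofs.

\section{Design Choices of Hybrid Cache}\label{sec:design}

This section recalls the two designs of \cite{ju} in a notation that covers both.

\subsection{System Architecture}

There are $n$ pages, distributed over lists $0,1,\dots,h$. List $i$ holds $m_i\ge1$ pages, and $\sum_{i=0}^hm_i=n$. List $0$ consists of the uncached pages, lists $1,\dots,h_N$ are in NVM, and lists $h_N+1,\dots,h$ are in DRAM. Each list $i\ge1$ is fed by a \emph{parent} list $i^-$, with a \emph{routing probability} $\beta_i$.
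\begin{itemize}
\item \emph{Layered architecture:} $i^-=i-1$ and $\beta_i=1$ for all $i\ge1$.
\item \emph{Flat architecture:} the same, except that $(h_N+1)^-=0$, $\beta_1=1-\alpha$ and $\beta_{h_N+1}=\alpha$, for a parameter $\alpha\in[0,1]$.
\end{itemize}
In both cases the edges $\{i^-,i\}$ form a tree with root $0$, and
\begin{equation}\label{eq:beta}
\sum\nolimits_{i:\,i^-=j}\beta_i\le1\qquad\text{for every list }j.
\end{equation}
The height $ht(i)$ is the distance from $i$ to the root. A \emph{top list} is a list that is nobody's parent.

\subsection{Cache Replacement Algorithm}

When a page in list $j$ is requested, a list $i$ with $i^-=j$ is selected with probability $\beta_i$. The page then swaps places with a uniformly chosen page of list $i$. A request for a page in a top list changes nothing.

\section{System Model}\label{sec:model}

\subsection{Workload Model}

One request arrives at each time $1,2,\dots$. It is for page $k$ with probability $p_k\ge0$, independently of the past. We regard $p=(p_1,\dots,p_n)$ as a row vector and put
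\[
a=\max_kp_k,\qquad b=\max_{1\le i\le h}1/m_i .
\]

\subsection{Markov Model}

Let $X_{k,i}(t)$ be $1$ if page $k$ is in list $i$ at time $t$, and $0$ otherwise. The matrix $X(t)$ is a Markov chain on the $0$--$1$ points of the polytope
\[
K=\Big\{x\in[0,1]^{n\times(h+1)}:\ \sum\nolimits_ix_{k,i}=1\ \text{for all }k,\quad\sum\nolimits_kx_{k,i}=m_i\ \text{for all }i\Big\}.
\]
For real $t\ge0$ we set $X(t)=X(\lfloor t\rfloor)$. We take $X(0)$ to be deterministic, since one can condition on it otherwise. For a row vector $w\in\mathbb R^n$, the product $wx$ has coordinates $(wx)_i=\sum_kw_kx_{k,i}$. In particular, $H(t)=pX(t)$ is the vector of hit probabilities of the lists $0,\dots,h$.

\begin{theorem}[{\cite[Theorem 1]{ju}}]\label{thm:steady}
If all $p_k$ and $\beta_i$ are positive, the steady-state probability of a state $X$ is
\[
\mu(X)=\frac1Z\prod_{i=1}^h\Big(\prod_{k:\,X_{k,i}=1}p_k\Big)^{ht(i)},
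\]
where $Z$ is the normalizing constant.
\end{theorem}
\noindent\textbf{Proof:} See Appendix A. \done

\section{Mean Field Analysis}\label{sec:mf}

We first write the ODEs as a single formula, then describe their fixed point, and finally compare their solution with the chain.

\subsection{ODEs}

Let $e_0,\dots,e_h$ be the unit row vectors of $\mathbb R^{h+1}$, and let $d_i=e_i-e_{i^-}$. In state $X$, the next request moves page $k$ from $i^-$ to $i$ with probability $\beta_ip_kX_{k,i^-}$. It moves page $k$ from $i$ to $i^-$ with probability $\beta_i(pX)_{i^-}X_{k,i}/m_i$. Hence, at integer times,
\begin{equation}\label{eq:drift}
E[X(t+1)-X(t)\mid X(0),\dots,X(t)]=f(X(t)),
\end{equation}
where row $k$ of the matrix $f(x)$ is
\begin{equation}\label{eq:f}
f(x)_k=\sum_{i=1}^h\beta_i\Big(p_kx_{k,i^-}-(px)_{i^-}\frac{x_{k,i}}{m_i}\Big)d_i .
\end{equation}
The mean-field ODEs are $\dot x=f(x)$ with $x(0)\in K$. In coordinates, these are equations (6)--(10) of \cite{ju} for the flat architecture and (11)--(12) for the layered one. The approximate hit probabilities are $\delta(t)=px(t)$.

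The solution exists for all $t\ge0$ and stays in $K$. Indeed, for $x\in K$ the rows and columns of $f(x)$ sum to zero, and $f(x)_{k,i}\ge-(a+b)x_{k,i}$. So Euler polygons with step at most $1/(a+b)$ stay in the compact set $K$. As the step tends to zero they converge to the unique solution, because $f$ is a polynomial.

\subsection{Fixed Point}

\begin{theorem}[{\cite[Theorem 2]{ju}}]\label{thm:fixed}
If all $p_k$ and $\beta_i$ are positive, then $f$ has exactly one zero $\pi$ in $K$. It is given by
\begin{equation}\label{eq:pi}
\pi_{k,i}=\frac{p_k^{ht(i)}s_i}{1+\sum_{j=1}^hp_k^{ht(j)}s_j},
\end{equation}
where $s_0=1$ and $(s_1,\dots,s_h)$ is the only positive vector for which $\sum_k\pi_{k,i}=m_i$ for $i=1,\dots,h$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix B. \done

\subsection{Convergence Results}

For $T\ge0$, define
\[
\err(T)=\sup_{0\le t\le T}\ \max_{0\le i\le h}|H_i(t)-\delta_i(t)| .
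\]
The following is the main result.

\begin{theorem}\label{thm:main}
For either architecture, any request probabilities, any capacities and any $T\ge0$:
\begin{enumerate}
\item[(i)] if $\delta(0)=H(0)$, then $\err(T)\le2aT$;
\item[(ii)] if $x(0)=X(0)$, then $E[\err(T)]\le4a\sqrt T\,e^{(4a+2b)T}$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Appendix C. \done

\noindent\textbf{Remarks:} Part (i) gives $E[\err(T)]\to0$ as $a\to0$ for each fixed $T$, which is Theorem 3 of \cite{ju} as printed. It holds simply because neither process has time to move. The substance lies in the estimate claimed in the appendix of \cite{ju}, which assumes $x(0)=X(0)$ and lets $T$ grow like $1/(a+b)$. Under the same assumption, part (ii) gives, for every $\theta>0$,
\[
E\Big[\err\Big(\frac{\theta}{a+b}\Big)\Big]\le4\sqrt\theta\,e^{4\theta}\frac{a}{\sqrt{a+b}}\le4\sqrt\theta\,e^{4\theta}\sqrt a .
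\]
This implies the $O(\sqrt{a+b})$ bound claimed there.

The experiments in \cite{ju} start from an empty cache and use the recursion $x(t+1)=x(t)+f(x(t))$. An empty position can be treated as an extra page with $p_k=0$, which Theorem~\ref{thm:main} allows. If $a+b\le1$, the recursion stays in $K$, and the proof applies to it with sums in place of integrals.

\medskip
The capacities can be removed from the bound at the cost of a factor proportional to $h$.

\begin{theorem}\label{thm:small}
For either architecture, any request probabilities, any capacities and any $T\ge0$, if $x(0)=X(0)$, then
\[
E[\err(T)]\le12\,h\,a\sqrt T\,e^{4aT}.
\]
In particular, $E[\err(\theta/a)]=O(\sqrt a)$ for fixed $h$ and $\theta$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix D. \done

\section{Related Work}\label{sec:related}

Gast and Van Houdt \cite{gvh} introduced the list-based mean-field model and gave the layered case of Theorems~\ref{thm:steady} and~\ref{thm:fixed} and of the convergence theorem. Their convergence argument uses the infinite family of rescaled moments $a^{1-r}\sum_kp_k^rX_{k,i}$, $r\ge1$. Our map $w\mapsto w'$ in Appendix C is their step from one moment to the next. Their approach needs a norm on the whole family in which the drift is Lipschitz and the martingale is small. Allmeier and Gast \cite[\S2]{ag} later pointed out a gap at this point: second moments of martingale increments are added in a supremum norm, although that step needs an inner product. Our proof puts no norm on the family, and its only martingale takes values in Euclidean space $\mathbb R^{h+1}$.

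The proof of Ju et al.\ \cite{ju} follows the plan of \cite{gvh}, with four lemmas and five kinds of lists, but keeps only the first moment. Its Lemma 2 obtains a closed drift for $H$ by moving a factor $p_k$ outside a sum over $k$, which is not valid for unequal popularities. Theorem~\ref{thm:main} shows that the conclusion holds nonetheless.

Allmeier and Gast \cite{ag} recover the result of \cite{gvh} from a general theorem on heterogeneous populations in continuous time with uniformly bounded scaled rates. They compare generators, expand the ODE flow in its initial condition, and bound its second derivatives according to which objects coincide. That method also gives an $O(1/n)$ error for the law of each single object, which we do not obtain.

The combination of a martingale estimate with Gronwall's inequality is classical \cite{kurtz,dn}. The closest precedent we know for our way of closing the estimate is the work of Sridhar and Kar \cite{sk} on agents interacting over a network. They apply Gronwall's inequality to a supremum over a class of linear projections of the error. What we add is that, for caches, the cube $[0,a]^n$ is such a class, and that with the supremum outside the expectation a plain variance bound finishes the proof.

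We claim no new method for Theorems~\ref{thm:steady} and~\ref{thm:fixed}. Reversibility is noted in \cite{gvh,ju}, and Casale and Gast \cite{cg} give product forms for general trees of lists. The proof of Theorem~\ref{thm:fixed} is the entropy argument for matrix scaling \cite{sinkhorn,csiszar}.

\section{Conclusions}\label{sec:concl}

Under independent requests, the finite-horizon accuracy of the mean-field model follows from one scalar inequality for the largest expected error over all page weights. For a fixed number of lists and equal initial states, small request probabilities suffice, and the lists need not be large. Our bounds grow with the horizon, so they do not by themselves compare the steady state of the chain with the fixed point.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem 1}

Let $X'$ arise from $X$ by swapping page $k$ of list $i^-$ with page $l$ of list $i$. The transition $X\to X'$ has probability $\beta_ip_k/m_i$, the reverse transition has probability $\beta_ip_l/m_i$, and $\mu(X')/\mu(X)=p_k/p_l$. So $\mu$ satisfies detailed balance. The possible swaps are the transpositions along the edges of a connected graph on the $n$ positions. They generate all permutations, so the chain is irreducible. It is aperiodic because a hit in a top list leaves the state unchanged. \done

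\subsection{Proof of Theorem 2}

Let $x\in K$. The vectors $d_i$ come from the edges of a tree, so they are linearly independent. By \eqref{eq:f}, $f(x)=0$ therefore means that $x_{k,i}=c_ip_kx_{k,i^-}$ for all $k$ and all $i\ge1$, with $c_i=m_i/(px)_{i^-}>0$. If these relations hold with any constants $c_i$, summing over $k$ forces this value of $c_i$. Multiplying along the tree, we find that the fixed points are exactly the points of $K$ of the form
\begin{equation}\label{eq:scaling}
x_{k,i}=r_k\,p_k^{ht(i)}s_i,\qquad r_k>0,\quad s_i>0 .
\end{equation}

For a positive point of $K$, \eqref{eq:scaling} is the Lagrange condition for minimizing
\[
\Phi(x)=\sum\nolimits_{k,i}x_{k,i}\log\big(x_{k,i}/p_k^{ht(i)}\big)
\]
with the row and column sums fixed. As $\Phi$ is convex, the fixed points are exactly its positive minimizers on $K$. As $\Phi$ is continuous and strictly convex, it has exactly one minimizer on $K$. This minimizer is positive: at a point with a zero entry, $\Phi$ has slope $-\infty$ in the direction of the positive matrix $(m_i/n)_{k,i}\in K$.

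Finally, normalize $s_0=1$. The row sums then turn \eqref{eq:scaling} into \eqref{eq:pi}, and the column sums are the stated equations for $s$. Every positive solution $s$ gives a fixed point, and is determined by it through $s_i=\pi_{k,i}/(\pi_{k,0}p_k^{ht(i)})$. So $s$ is unique too. \done

\subsection{Proof of Theorem 3}

Write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. We use two textbook inequalities.
\begin{itemize}
\item \emph{Doob:} a square-integrable martingale $M$ in Euclidean space with $M(0)=0$ satisfies $E\max_{t\le N}|M(t)|_2^2\le4\sum_{t<N}E|M(t+1)-M(t)|_2^2$.
\item \emph{Gronwall:} if $\varepsilon$ is bounded and measurable, $g$ is nondecreasing, $L\ge0$, and $\varepsilon(T)\le g(T)+L\int_0^T\varepsilon(u)\,du$ for all $T\ge0$, then $\varepsilon(T)\le g(T)e^{LT}$.
\end{itemize}

Let $W=[0,a]^n$. Then $p\in W$, and for each $w\in W$ the vector $w'=(p_kw_k/a)_k$ is in $W$ too. Multiplying \eqref{eq:f} by $w_k$ and summing over $k$ gives
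\begin{equation}\label{eq:wf}
wf(x)=\sum_{i=1}^h\beta_iJ_i(w,x)\,d_i,\qquad
J_i(w,x)=a\,(w'x)_{i^-}-(px)_{i^-}\frac{(wx)_i}{m_i}.
\end{equation}
For $x\in K$, the ratio $(wx)_i/m_i$ is an average of weights, so it lies in $[0,a]$. Thus $J_i(w,x)$ is a difference of two numbers in $[0,a(px)_{i^-}]$. By \eqref{eq:beta} and $\sum_j(px)_j=1$,
\begin{equation}\label{eq:speed}
\|wf(x)\|\le\sum\nolimits_i\beta_i|J_i(w,x)|\le a .
\end{equation}
Also, one request changes $wX$ by zero or by a vector $(w_k-w_l)d_i$, and $|w_k-w_l|\le a$. Taking $w=p$, we see that $H$ and $\delta$ each move by at most $aT$ up to time $T$. This proves (i).

For (ii), put $\Delta=X-x$, so that $\Delta(0)=0$, and define
\[
\varepsilon(T)=\sup_{w\in W}\ E\Big[\sup_{t\le T}\|w\Delta(t)\|\Big].
\]
This function is nondecreasing and at most $an$. Since $p\in W$, we have $E[\err(T)]\le\varepsilon(T)$. Fix $w\in W$.

\medskip\noindent\textbf{Step 1 (noise):} Let
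\[
R(t)=wX(t)-wX(0)-\int_0^twf(X(u))\,du .
\]
By \eqref{eq:drift}, $R$ is a martingale at integer times. Each increment is a vector of squared Euclidean length at most $2a^2$ minus its conditional mean, so its second moment is at most $2a^2$. For $t\le T$, \eqref{eq:speed} gives $\|R(t)-R(\lfloor t\rfloor)\|\le a\min(1,T)\le a\sqrt T$. By Doob's inequality,
\begin{equation}\label{eq:noise}
E\Big[\sup_{t\le T}\|R(t)\|\Big]\le\sqrt{8a^2T}+a\sqrt T\le4a\sqrt T .
\end{equation}

\noindent\textbf{Step 2 (drift):} Subtracting the integrated ODEs, we get
\begin{equation}\label{eq:error}
w\Delta(t)=R(t)+\int_0^t\sum_{i=1}^h\beta_i\big(J_i(w,X)-J_i(w,x)\big)d_i\,du ,
\end{equation}
and the product rule for differences gives
\begin{equation}\label{eq:product}
J_i(w,X)-J_i(w,x)=a\,(w'\Delta)_{i^-}-\frac{(wX)_i}{m_i}\,(p\Delta)_{i^-}-\frac{(px)_{i^-}}{m_i}\,(w\Delta)_i .
\end{equation}
The two fractions lie in $[0,a]$ and $[0,b]$, respectively. By \eqref{eq:beta}, the numbers $\beta_i$ on the edges at any one list sum to at most $2$. Therefore
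\begin{equation}\label{eq:path}
\sup_{t\le T}\|w\Delta(t)\|\le\sup_{t\le T}\|R(t)\|+2\int_0^T\big(a\|w'\Delta\|+a\|p\Delta\|+b\|w\Delta\|\big)\,du .
\end{equation}

\noindent\textbf{Step 3 (closing the estimate):} The vectors $w'$, $p$ and $w$ are deterministic elements of $W$. So each of the three norms in the integral has expectation at most $\varepsilon(u)$. Take expectations in \eqref{eq:path}, use \eqref{eq:noise}, and then take the supremum over $w$:
\[
\varepsilon(T)\le4a\sqrt T+(4a+2b)\int_0^T\varepsilon(u)\,du .
\]
Gronwall's inequality gives (ii). \done

\subsection{Proof of Theorem 4}

We keep the notation of Appendix C and fix $w$ and $T$. The parameter $b$ entered only through the last term of \eqref{eq:product}. We now use the sign of that term instead of its size.

For $i\ge1$ and $v\in\mathbb R^{h+1}$, let $\sigma_i(v)$ be the sum of $v_j$ over list $i$ and the lists above it in the tree. Then $\sigma_i(d_j)$ is $1$ for $j=i$ and $0$ otherwise. Put
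\[
S_i=\sigma_i(w\Delta),\qquad N_i=\sigma_i(R),\qquad N_i^*=\sup_{t\le T}|N_i(t)| .
\]
One request changes $\sigma_i(wX)$ by at most $a$, and $|\sigma_i(wf(X))|\le a$ by \eqref{eq:speed}. So the argument of Step 1 gives $E[N_i^*]\le3a\sqrt T$.

A list $i\ge1$ that is not a top list has exactly one child, which we call $i^+$. For a top list, quantities with index $i^+$ are taken to be zero. Then $(w\Delta)_i=S_i-S_{i^+}$. Apply $\sigma_i$ to \eqref{eq:error} and use \eqref{eq:product}. The function $y=S_i-N_i$ is Lipschitz, vanishes at $0$, and satisfies almost everywhere
\begin{equation}\label{eq:damped}
\big|\dot y+\lambda_i\,(y+N_i-S_{i^+})\big|\le\dot G,
\end{equation}
where
\[
\lambda_i=\beta_i\frac{(px)_{i^-}}{m_i}\ge0,\qquad G(t)=a\int_0^t\big(\|w'\Delta\|+\|p\Delta\|\big)\,du .
\]

Define $C_i=C_{i^+}+2N_i^*$ from the top lists downwards. We show by induction in the same order that $|S_i|\le G+C_i$ on $[0,T]$. Assume $|S_{i^+}|\le G+C_{i^+}$, which is trivial for a top list, and let
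\[
z=y-G-C_{i^+}-N_i^* .
\]
Wherever $z>0$ we have $y+N_i-S_{i^+}>0$, so \eqref{eq:damped} gives $\dot z\le0$ almost everywhere on that set. Since $z$ is Lipschitz and $z(0)\le0$, it follows that $z\le0$ on $[0,T]$. The same argument applies to $-y$. Hence $|S_i|\le|y|+N_i^*\le G+C_i$, which completes the induction.

The coordinates of $w\Delta$ sum to zero. So $(w\Delta)_0$ equals $-S_1$ in the layered architecture and $-S_1-S_{h_N+1}$ in the flat one. Every coordinate of $w\Delta$ is thus a signed sum of at most two of the $S_i$, and
\[
\sup_{t\le T}\|w\Delta(t)\|\le2G(T)+4\sum_{i=1}^hN_i^* .
\]
As in Step 3, this yields $\varepsilon(T)\le12ha\sqrt T+4a\int_0^T\varepsilon(u)\,du$. Gronwall's inequality completes the proof. \done

\end{document}
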